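# A short convergence proof for multi-hop reactive power compensation in linearized micro-grids with saturation constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The losses of a micro-grid can be reduced by letting random pairs of micro-generators, which meet through a multi-hop protocol, exchange reactive power within their saturation limits. Bolognani, Carron, Di Vittorio, Romeres, Schenato and Zampieri showed that this procedure converges to the constrained optimum. We give a short, self-contained proof of their theorem in the same linearized model. It holds for any connected communication graph, any feasible initial state, and any forwarding probability strictly between zero and one (at either endpoint convergence can fail). One explicit formula splits the displacement to the optimum into feasible pairwise exchanges, and one sum over these exchanges shows that the expected excess losses decay geometrically. Almost sure convergence follows at once.**

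## I. Introduction

The inverters that connect small generators to a distribution grid can also supply reactive power, and a good choice of these injections lowers the losses on the lines. A distributed way of making this choice is to let two inverters at a time shift reactive power between them [2]. When the inverters have tight limits, exchanges between neighbors are not enough, since a saturated device can block the transfer between the two sides of the network.

In [1], this obstacle is removed by relaying each request along a random route, and the resulting algorithm is shown to converge almost surely in the linearized model of the grid [1, Theorem 5]. The proof introduces a family of update maps, characterizes their common fixed points through an iterative decomposition of a descent direction, and then invokes an invariance principle for randomly switched systems [3].

Pairwise updates under a sum constraint have also been studied in optimization. In [4] and [5], progress is guaranteed by selecting a *rate certifying* pair. In [6], convergence is analyzed through optimality measures, and in [7] a linear rate is obtained for almost cyclic updates, provided that some variable stays away from its bounds. In [8], random pairs are shown to approach stationary points by means of an optimality measure and a supermartingale convergence theorem.

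The closest work is that of Necoara and Patrascu [9], who prove a linear rate for uniformly sampled pairs and a more general class of strongly convex costs (see also [10]). They compare the steps of the algorithm with trial steps that add up to a move of all the variables. The trial steps come from the theorem on conformal realizations [11], and they are recombined through an inequality for separable convex functions [12]. The result is an auxiliary problem in all the variables, whose value is then estimated using the optimality conditions.

We keep from [9] the comparison with trial steps, and from the standard analysis of random coordinate descent [13] the idea of aiming at a point between the current state and the optimum. The simplification is that the trial steps can be written down: each compensator that is below its optimal value takes from those that are above theirs, in proportion to their excess. This is the familiar product solution of a transportation problem, and its row and column sums give everything that is needed. No decomposition procedure, auxiliary problem, optimality condition, invariance principle or martingale theorem remains. Under the assumptions listed in the abstract, we obtain the theorem of [1] together with a rate of convergence, which [1] does not provide.

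## II. Micro-grid model

We use the model of [1], [2]. The grid is a tree with node set $\mathcal V$, and all its line impedances have the same angle $\theta$, with $\cos\theta>0$. Let $Z_{hk}$ be the modulus of the impedance of the path between $h$ and $k$. It is the sum of the moduli along that path, so it satisfies the triangle inequality.

Let $s$ be the vector of injected complex powers, $q=\operatorname{Im}s$ the vector of reactive powers, and $\mathbf 1_v$ the $v$-th coordinate vector. For a large nominal voltage $U_N$, the voltage phasors are

$$u_v=e^{j\angle u_0}\Big(U_N+\frac{e^{j\theta}\,\mathbf 1_v^TX\bar s+o(1)}{U_N}\Big),$$

where node $0$ is the connection to the main grid and $X$ is a real symmetric matrix with

$$(\mathbf 1_h-\mathbf 1_k)^TX(\mathbf 1_h-\mathbf 1_k)=Z_{hk}. \tag{1}$$

From their voltages, two nodes can compute

$$\nu_{hk}=\operatorname{Im}\Big[e^{-j\theta}\,\frac{\bar u_h+\bar u_k}{2}\,(u_h-u_k)\Big].$$

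Substituting the voltages gives $\nu_{hk}=\operatorname{Im}[(\mathbf 1_h-\mathbf 1_k)^TX\bar s]+o(1)$. The *linearized model*, in which the convergence proof of [1] is carried out, discards the remainder:

$$\nu_{hk}=-(\mathbf 1_h-\mathbf 1_k)^TXq. \tag{2}$$

We assume (2) throughout, except at the end of Section V, where the effect of the remainder is bounded.

## III. Loss minimization problem

The controllable nodes, or *compensators*, form a set $\mathcal C\subset\mathcal V$ with $|\mathcal C|\ge2$. The injections of the other nodes are fixed. Omitting the positive factor $\cos\theta$ from the cost, the problem is

$$\begin{aligned}\min_{q_v,\ v\in\mathcal C}\quad&J(q)=\tfrac12\,q^TXq\\ \text{subject to}\quad&\sum_{v\in\mathcal V}q_v=0,\qquad |q_v|\le q_v^{\max}\quad\forall v\in\mathcal C.\end{aligned}\tag{3}$$

We call $\mathcal F$ its feasible set, which is compact and convex, and we assume that it contains the initial state $q(0)$. As in [1], $X$ is positive definite on the feasible subspace. That is, for some $\mu>0$,

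$$x^TXx\ge\mu\|x\|^2\quad\text{for all zero-sum vectors $x$ supported on }\mathcal C. \tag{4}$$

Hence (3) has a unique solution $q^{\rm opt}$. We denote the *excess losses* by

$$\Phi(q)=J(q)-J(q^{\rm opt}).$$

## IV. The distributed algorithm

### A. Communication graph

The compensators are the nodes of a connected graph $\mathcal H$, whose edges are the available communication links. Each compensator measures its own voltage and knows its electric distance $Z_{hk}$ from each of its neighbors. A *random neighbor* is drawn with fixed positive probabilities, for example uniformly.

### B. Multi-hop iteration

Given a forwarding probability $\epsilon$, one iteration of the algorithm of [1] runs as follows.

i) A compensator $h$, drawn uniformly from $\mathcal C$, sends a request to a random neighbor.

ii) A compensator that receives the request responds if it has only one neighbor. Otherwise it responds with probability $1-\epsilon$, and with probability $\epsilon$ it relays the request to a random neighbor other than the one it came from.

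iii) The request carries the voltage and the saturation margins of $h$, and the sum $d$ of the electric distances of the hops traveled. The responder $k$ computes the point $\delta$ of the interval

$$I_{hk}(q)=\{\alpha\in\mathbb R:\ |q_h+\alpha|\le q_h^{\max},\ |q_k-\alpha|\le q_k^{\max}\}$$

that is closest to $\nu_{hk}/d$, and sends it back to $h$. The new state is

$$q^+=q+\delta(\mathbf 1_h-\mathbf 1_k).$$

We call the sequence of compensators visited by the request its *route*, and $d$ the *length* of the route. The triangle inequality gives $d\ge Z_{hk}$. A route that ends where it started leaves the state unchanged. The routes of successive iterations are independent and identically distributed, and they do not depend on the state.

Two details of [1] have to be read with care. First, equation (6) of [1] prints the limits of $k$ for the update $q_k+\delta$, whereas $k$ applies $q_k-\delta$. The interval $I_{hk}(q)$ is the intended one, which keeps the state feasible. Second, [1] states only the condition $\epsilon>0$, but its theorem can fail for $\epsilon=1$ (Section V). We therefore take $0<\epsilon<1$, and then every request is almost surely answered after finitely many hops.

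### C. Convergence

For each ordered pair $(h,k)$ of distinct compensators, fix a simple path from $h$ to $k$ in $\mathcal H$. This path is the route of an iteration with positive probability, because it requires finitely many decisions, each of which has positive probability. Let $p>0$ be the least of these probabilities, let $D$ be the greatest length of the fixed paths, and set

$$\tau=\mu/D.$$

By (1) and (4), $D\ge Z_{hk}\ge2\mu$, so $0<\tau<1$.

The first lemma compares the step of the algorithm with any other feasible step of the same pair. It starts from the same expansion of $J$ as [1].

*Lemma 1:* Let $q\in\mathcal F$, and let the route go from $h$ to $k\ne h$ and have length $d$. Then $q^+\in\mathcal F$ and

$$J(q)-J(q^+)\ \ge\ \nu_{hk}\,\alpha-\tfrac d2\,\alpha^2\qquad\forall\alpha\in I_{hk}(q). \tag{5}$$

In particular, taking $\alpha=0$, the cost never increases.

*Proof:* Feasibility holds because $\delta\in I_{hk}(q)$. By (1) and (2),

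$$J(q)-J(q^+)=\nu_{hk}\,\delta-\tfrac12Z_{hk}\,\delta^2\ \ge\ \nu_{hk}\,\delta-\tfrac d2\,\delta^2 .$$

The concave parabola $\nu_{hk}\alpha-\frac d2\alpha^2$ has its vertex at $\nu_{hk}/d$, so its maximum over $I_{hk}(q)$ is attained at $\delta$. ∎

The second lemma chooses the trial steps $\alpha$ and adds up the resulting inequalities.

*Lemma 2:* For an iteration that starts from any $q\in\mathcal F$,

$$\mathbb E\,[J(q)-J(q^+)]\ \ge\ p\tau\,\Phi(q).$$

*Proof:* Let $x=q^{\rm opt}-q$. By Lemma 1 we may assume $x\ne0$. Below, $h$ ranges over the compensators with $x_h>0$, and $k$ over those with $x_k<0$. Since $x$ has zero sum, we can define

$$m=\sum_hx_h=\sum_k|x_k|>0,\qquad w_{hk}=\frac{x_h\,|x_k|}{m}.$$

These positive weights satisfy $\sum_kw_{hk}=x_h$ and $\sum_hw_{hk}=|x_k|$. Therefore $w_{hk}\le\min\{x_h,|x_k|\}$, and

$$\sum_{h,k}w_{hk}(\mathbf 1_h-\mathbf 1_k)=x,\qquad \sum_{h,k}w_{hk}^2\le\sum_hx_h^2\le\|x\|^2. \tag{6}$$

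The step $\alpha=\tau w_{hk}$ moves $q_h$ and $q_k$ toward their optimal values without passing them, so it belongs to $I_{hk}(q)$.

No route increases the cost, and each fixed path is the route with probability at least $p$. The expected decrease is thus at least $p$ times the sum over $(h,k)$ of the decreases produced by the fixed paths. By (5),

$$\begin{aligned}\mathbb E\,[J(q)-J(q^+)]&\ge p\sum_{h,k}\Big(\tau\,w_{hk}\,\nu_{hk}-\tfrac D2\,\tau^2w_{hk}^2\Big)\\&\ge p\tau\Big(-x^TXq-\tfrac\mu2\|x\|^2\Big)&&\text{by (2), (6) and }D\tau=\mu\\&\ge p\tau\Big(-x^TXq-\tfrac12x^TXx\Big)&&\text{by (4).}\end{aligned}$$

The last bracket equals $J(q)-J(q+x)=\Phi(q)$. ∎

The convergence theorem is now immediate.

*Theorem 3:* In the linearized model of Sections II and III, let $\mathcal H$ be connected, $0<\epsilon<1$ and $q(0)\in\mathcal F$. Then the state $q(t)$ of the algorithm converges almost surely to the solution $q^{\rm opt}$ of (3). Moreover,

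$$\mathbb E\,\Phi(q(t))\le(1-p\tau)^t\,\Phi(q(0))\qquad\forall t\ge0. \tag{7}$$

*Proof:* Each route is independent of the past, so Lemma 2 gives $\mathbb E\,\Phi(q(t+1))\le(1-p\tau)\,\mathbb E\,\Phi(q(t))$, and (7) follows. The nonnegative series $\sum_t\Phi(q(t))$ then has finite expectation, so $\Phi(q(t))\to0$ almost surely. Since $q^{\rm opt}$ is the only zero of the continuous function $\Phi$ on the compact set $\mathcal F$, we conclude that $q(t)\to q^{\rm opt}$ almost surely. ∎

## V. Role of the assumptions

This section is not needed for the proof above. We first show that neither endpoint of the range of $\epsilon$ can be included. Let $\mathcal H$ be the path $1-2-3-4$, and let the fixed injections be zero, so that $q^{\rm opt}=0$.

- Let $\epsilon=0$ and $(q_1^{\max},\dots,q_4^{\max})=(1,0,0,1)$. Only neighbors interact, so every exchange involves node 2 or node 3.
- Let $\epsilon=1$ and $(q_1^{\max},\dots,q_4^{\max})=(0,1,1,0)$. Only the leaves respond, so every exchange involves node 1 or node 4.

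In both cases every step is zero, and a feasible state $q(0)\ne0$ never moves.

We next consider the remainder discarded in (2). Suppose that the measured value of $\nu_{hk}$ always differs from the right-hand side of (2) by at most $\eta$, and let $R=2\max_{v\in\mathcal C}q_v^{\max}$. The step $\delta$ now maximizes a parabola whose linear coefficient is off by at most $\eta$, and $|\delta-\alpha|\le R$ for all $\alpha\in I_{hk}(q)$. Hence (5), with $\nu_{hk}$ given by (2), remains true once $\eta R$ is added to its left-hand side.

The proof of Lemma 2 then applies to the nonnegative quantity $J(q)-J(q^+)+\eta R$. It gives $\mathbb E\,\Phi(q^+)\le(1-p\tau)\Phi(q)+\eta R$, and therefore

$$\mathbb E\,\Phi(q(t))\le(1-p\tau)^t\,\Phi(q(0))+\frac{\eta R}{p\tau}.$$

## VI. Conclusions

In the linearized model, with a connected communication graph, a feasible start and $0<\epsilon<1$, the convergence theorem of [1] follows from a comparison with the explicit trial steps $\tau x_h|x_k|/m$. The same computation gives the geometric bound (7), whose constant we do not claim to be sharp.

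The grid enters the proof only through (1), (2), (4) and the inequality $d\ge Z_{hk}$. The argument therefore applies equally to any quadratic cost that is positive definite on the feasible subspace, under one sum constraint and box constraints, with $\nu_{hk}$ defined as the negative derivative of the cost along $\mathbf 1_h-\mathbf 1_k$ and with $d$ at least the second derivative in that direction.
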